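\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P_c}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\title{Statistics of Regime Risk Summaries under Convex Loss:\\
Ties and Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-regime summary replaces a loss distribution by the levels and
probabilities of its best $k$-valued approximation under a convex residual
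loss. The summary can jump at ties, and it is not monotone in the loss. We
determine which functions of it are free of these defects. For every
$k\ge2$ and every convex loss that is neither quadratic nor LINEX, any two
$k$-point laws are joined by a finite chain of tied optimal summaries.
Whatever the tie-breaking rule, every continuous or monotone statistic of the
summary is then constant. For the two exceptional families, the chains
conserve exactly two quantities. Quadratic loss yields one normalized
monetary risk measure, the mean. LINEX loss yields an explicit family built
from the entropic risk measure and the mean of the encoded loss, and only the
entropic member can be convex. In $\R^d$, the continuous statistics of the
$k$-means output are the continuous functions of the mean and the
between-cluster variance, while $k$-medians has only constant ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

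A capital requirement should increase when the loss increases and should
shift by the amount of any sure loss that is added \cite{Artzner,FS}. A
report that separates ordinary from severe outcomes serves a descriptive
purpose and need not have these properties. Its reader may nevertheless
want to extract from it a number that does, or at least a number that changes
little when the underlying model changes little. We ask when this is
possible.

Let $X$ be a bounded loss and $G$ a convex residual penalty. Consider
\begin{equation}\label{eq:problem}
 Q(X):=\min\bigl\{\E\,G(X-q(X)):\ q\text{ Borel with at most $k$ values}\bigr\}.
\end{equation}
The law of an optimal encoded loss $\widehat X=q(X)$ lists the regime levels
and their probabilities. We call it a \emph{summary} of $X$. Nistor and
Popescu \cite{NP} study the case $k=2$. They prove outer stability of the
optimal cutoffs, and convergence of the levels under uniqueness assumptions.
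They also show by example that both levels can fall when the loss rises, and
that subadditivity fails. For quadratic loss they observe that one scalar is
unaffected: $\E\widehat X=\E X$ for every optimal encoding. This leaves open
whether other scalars are unaffected, and whether any are for the absolute,
check, expectile and Huber losses treated there.

Problem \eqref{eq:problem} is optimal scalar quantization \cite{GL}. Its use
in describing risk appears in \cite{FP,NP1}, and \cite{NP2} computes the
change in quadratic cost when an atom crosses the cutoff. Consistency theory
gives convergence to the set of optimal codebooks \cite{Pollard,Jaffe}, and
the link between multiple optima and unstable clustering is established in
\cite{BLP}. These results concern the optimizer as a whole. They do not
identify the features of it that stay continuous across all ties.

The nearest characterization theorems come from premium calculation and
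dynamic risk measurement. Iterativity together with cash additivity leads to
the exponential premium \cite{Gerber}, and law invariance, time consistency
and relevance lead to the entropic risk measure \cite{KS}. Those theorems
impose a tower property for conditioning that is prescribed independently of
the loss. In our problem only an optimal partition of each loss is used, and
the function applied to the regime levels is arbitrary. This weaker
hypothesis turns out to admit nonconvex solutions in addition to the entropic
one.

Our main result, Theorem~\ref{thm:ties}, classifies summaries up to chains of
ties for every convex loss and every $k\ge2$. No smoothness or strict
convexity is assumed. Unless $G$ is quadratic or LINEX (linear--exponential,
see \cite{Zellner}), there is a single class. The reason is that the shape of
the law inside a regime controls how far its level moves when a small atom
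joins it, and the summary does not record that shape. For quadratic and LINEX
losses the shape has no such effect, and two quantities are conserved. To
show that there is no third, we adapt the bracket argument of Baryshnikov and
Zharnitsky \cite{BZ} for polygons of fixed perimeter.
Table~\ref{tab:main} lists the consequences. They are specific to $k\ge2$:
with one regime, the least optimal level is a monetary risk measure for every
$G$; see \cite[Section~2]{NP} and \cite{Bellini}.

\begin{table}[ht]
\centering
\caption{Functions of a $k$-regime summary, $k\ge2$. Here
$e_\lambda(X)=\lambda^{-1}\log\E e^{\lambda X}$, and $\theta$ is any
nondecreasing $1$-Lipschitz function with $\theta(0)=0$.}\label{tab:main}
\begin{tabular}{lll}
\toprule
Loss & continuous statistics & normalized monetary risk measures\\
\midrule
quadratic & $f(\E X,\operatorname{Var}\widehat X)$ & $\E X$\\
LINEX & $f(\E\widehat X,e_\lambda(X))$
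 & $\E\widehat X+\theta\bigl(e_\lambda(X)-\E\widehat X\bigr)$\\
any other & constants & none\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:framework} gives the definitions and
Section~\ref{sec:ties} classifies ties. Section~\ref{sec:stats} derives the
results on continuous, monotone and monetary statistics.
Section~\ref{sec:vector} treats random vectors, Section~\ref{sec:examples}
gives three-scenario examples, and Section~\ref{sec:discussion} discusses
the scope of the results. The longer constructions are in the appendix.

\section{Mathematical framework}\label{sec:framework}

\subsection{Notation and summaries}

\begin{assumption}
The integer $k\ge2$ is fixed. The function $G:\R\to[0,\infty)$ is convex
and vanishes exactly at $0$.
\end{assumption}

Write $g=G'_+$, and write $G''$ for the second derivative in the sense of
measures. It charges every neighborhood of $0$. Let $\cP$ be the set of
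compactly supported laws. We identify functionals on $\cP$ with law-invariant
functionals on $L^\infty$ of an atomless probability space. The distance
$W_\infty(\mu,\mu')$ is the least value of $\|X-X'\|_\infty$ over couplings,
and $\mu+t$ denotes a translate.

The minimum in \eqref{eq:problem} is attained, since the levels may be
confined to the convex hull of the support. Let $\cS(\mu)$ be the set of
summaries of $\mu$. If $\mu$ has at most $k$ support points, then
$\cS(\mu)=\{\mu\}$. Otherwise $\cS(\mu)$ is contained in
\[
 \Sigma_k:=\Bigl\{\sum_{j=1}^kp_j\delta_{a_j}:\
 a_1<\dots<a_k,\ p_j>0,\ \sum_jp_j=1\Bigr\},
\]
because an unused level could be moved to a support point with positive
residual loss. We topologize $\Sigma_k$ by the coordinates $(a,p)$.

The equation $G(c-a_j)=G(c-a_{j+1})$ has a unique solution
$c_j\in(a_j,a_{j+1})$. With $c_0=-\infty$ and $c_k=\infty$, the cell
$C_j=(c_{j-1},c_j)$ is the set on which $a_j$ is strictly the cheapest level.
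These cutoffs are functions of the summary.

\subsection{Summary-based functionals and ties}

\begin{definition}
A map $\rho$ on $\cP$ is \emph{summary-based} if for every $\mu$ there is
$\nu\in\cS(\mu)$ with $\rho(\mu)=\rho(\nu)$.
\end{definition}

Equivalently, $\rho(\mu)=F(S(\mu))$ for some function $F$ and some
tie-breaking rule $S(\mu)\in\cS(\mu)$. Indeed, a summary is its own only
summary, so $F$ must be the restriction of $\rho$. No regularity is imposed
on $S$. Since the rule may be arbitrary, we use only ties that can be forced
in either direction.

\begin{definition}
A summary $\nu\in\cS(\mu)$ is \emph{exposed} if there are laws $\mu_n\to\mu$
in $W_\infty$ such that $\nu_n\to\nu$ in $W_\infty$ for every choice of
$\nu_n\in\cS(\mu_n)$. Two elements of $\Sigma_k$ are \emph{tied} if they are
exposed summaries of one law. We write $\nu\sim\nu'$ if they are equal or are
joined by a finite chain of ties.
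\end{definition}

\subsection{Quadratic and LINEX losses}

Put
\[
 G_0(u)=\frac{u^2}2,\qquad
 G_\lambda(u)=\frac{e^{\lambda u}-1-\lambda u}{\lambda^2}\quad(\lambda\ne0).
\]
Call $G$ \emph{exceptional} if $G=AG_\lambda$ for some $A>0$ and
$\lambda\in\R$. The factor $A$ does not affect summaries, and we take $A=1$.
For such a loss define
\[
 m(X)=\E X,\qquad
 v(X)=\lambda^{-2}\log\E e^{\lambda(X-\E X)},\qquad
 e_\lambda=m+\lambda v,
\]
with $v=\frac12\operatorname{Var}$ when $\lambda=0$. If $Z$ is centered and
nonconstant, then $s\mapsto v(sZ)$ has positive derivative on $(0,\infty)$
and increases from $0$ to $\infty$. Hence
\begin{equation}\label{eq:scale}
 (t,s)\longmapsto(m,v)(t+sZ)
 \quad\text{is a homeomorphism of }\R\times[0,\infty).
\end{equation}

\begin{proposition}[Conserved quantities]\label{prop:conserved}
Let $G=G_\lambda$. Every optimal encoding satisfies
\[
 m(\widehat X)=m(X)+\lambda Q(X),\qquad
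 v(\widehat X)=v(X)-Q(X),\qquad
 e_\lambda(\widehat X)=e_\lambda(X).
\]
\end{proposition}

\begin{proof}
Each level is optimal for its regime, so
$\E[g(X-\widehat X)\mid\widehat X]=0$. For $\lambda=0$ the claims are the
decompositions of the mean and the variance. For $\lambda\ne0$ the condition
reads $\E[e^{\lambda X}\mid\widehat X]=e^{\lambda\widehat X}$, which gives
the third identity. The first follows from $g(u)=u+\lambda G(u)$, and the
second from the other two.
\end{proof}

\section{Classification of ties}\label{sec:ties}

\begin{theorem}[Tie classes]\label{thm:ties}
\leavevmode
\begin{enumerate}
\item[(i)] If $G$ is not exceptional, then $\nu\sim\nu'$ for all
$\nu,\nu'\in\Sigma_k$.
\item[(ii)] If $G=G_\lambda$, then $\nu\sim\nu'$ if and only if
$m(\nu)=m(\nu')$ and $v(\nu)=v(\nu')$.
\end{enumerate}
\end{theorem}

Every tie in the proof comes from a light atom lying between two regimes.

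\subsection{Blocks and light atoms}

For a smooth compactly supported probability density $\beta$, the function
\[
 \Phi_\beta(h):=\int G(u-h)\beta(u)\,du
\]
is smooth and convex. Call $\beta$ a \emph{block} if $\beta(0)>0$ and
$\Phi_\beta'(0)=-\int g\beta=0$. Its \emph{curvature} is
\[
 \kappa(\beta):=\Phi_\beta''(0)=\int\beta\,dG''>0,
\]
so $0$ is its unique optimal level. Blocks form a convex set.

Every bounded open interval containing $0$ is the positivity set of a block:
start from any smooth density with that positivity set, add a bump on one
side to make $\int g\beta$ vanish, and normalize. Mixing with a block of very
small support makes $\Phi_\beta(0)$ as small as desired.

For $w>0$ let
\begin{equation}\label{eq:merge}
 M_\beta(w,y):=\min_h\Bigl\{\frac{\Phi_\beta(h)-\Phi_\beta(0)}{w}+G(y-h)\Bigr\}.
\end{equation}
This is the cost, per unit of added mass, of joining $w\delta_y$ to the
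block. The minimizers are the solutions of
\begin{equation}\label{eq:foc}
 \Phi_\beta'(h)\in w\,\partial G(y-h),
\end{equation}
and a solution with $\Phi_\beta''(h)>0$ is the only one. If $y\ne0$, then
$h=0$ is not a solution, so $M_\beta(w,y)<G(y)$.

\begin{lemma}[Response of a block]\label{lem:block}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\beta$ range over the convex hull of finitely many blocks and
$y$ over a compact set. For small $w$, the minimizer $h$ in
\eqref{eq:merge} is unique and continuous in $(\beta,w,y)$. Uniformly,
$h=O(w)$ and $M_\beta(w,y)=G(y)+O(w)$. If $G$ is differentiable at $y$, then
$h/w\to g(y)/\kappa(\beta)$ as $w\to0$.
\item[(b)] If all blocks supported in some neighborhood of $0$ have the same
curvature, then $G=AG_\lambda$ near $0$ for some $A>0$ and $\lambda\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The second derivatives $\Phi_\beta''$ have a common positive lower bound
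near $0$. Comparison with $h=0$ gives
$\Phi_\beta(h)-\Phi_\beta(0)\le wG(y)$, so $h\to0$ uniformly. The assertions
now follow from \eqref{eq:foc} and the local boundedness of $\partial G$.

(b) Take a block positive on a small open interval $I\ni0$. It remains a
block after adding a small multiple of any $\phi\in C_c^\infty(I)$ with
$\int\phi=\int g\phi=0$. Hence $\int\phi\,dG''=0$ for all such $\phi$, and
$g'=A+\lambda g$ on $I$ in the sense of distributions. Thus $g$ is smooth on
$I$, $g(0)=0$, and $G=AG_\lambda$ there. Positivity of $G$ gives $A>0$.
\end{proof}

Fix a reference law $\nu^0=\sum_jp_j\delta_{a_j}\in\Sigma_k$ and an index
$i<k$. We write $\langle s,P;\,t,P'\rangle$ for the law obtained by replacing
its $i$th and $(i+1)$st atoms by $P\delta_s$ and $P'\delta_t$.

\begin{lemma}[Ties at a light atom]\label{lem:atom}
Fix compact neighborhoods $K\subset C_i$ of $a_i$ and $K'\subset C_{i+1}$ of
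$a_{i+1}$. There is $\gamma>0$ with the following property. Let
$\alpha,\beta$ be blocks with $s+\supp\alpha\subset K$ and
$t+\supp\beta\subset K'$. Let $\eps>0$ and $P+P'+\eps=p_i+p_{i+1}$, and
suppose that
\[
 |s-a_i|,\ |t-a_{i+1}|,\ |x-c_i|,\ |P-p_i|,\ \eps,\
 \Phi_\alpha(0),\ \Phi_\beta(0)
\]
are all less than $\gamma$. If
\begin{equation}\label{eq:balance}
 M_\alpha(\eps/P,\,x-s)=M_\beta(\eps/P',\,x-t),
\end{equation}
and these two minima have unique minimizers $h$ and $h'$, then
\begin{equation}\label{eq:tie}
 \langle s,P;\ t+h',P'+\eps\rangle\sim\langle s+h,P+\eps;\ t,P'\rangle.
\end{equation}
\end{lemma}

\begin{proof}
Consider
\[
 \mu=\sum_{j\ne i,i+1}p_j\delta_{a_j}+P\,\alpha(u-s)\,du+\eps\delta_x
 +P'\beta(u-t)\,du.
\]
As $\gamma\to0$, these laws converge weakly to $\nu^0$ and $Q(\mu)\to0$.
Every optimal encoding must therefore have a level near each $a_j$, so its
levels $z_1<\dots<z_k$ converge to $a_1,\dots,a_k$. It assigns almost every
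point to a cheapest level. For small $\gamma$ it thus sends the two blocks to
$z_i$ and $z_{i+1}$, each remaining $a_j$ to $z_j$, and $x$ to $z_i$ or
$z_{i+1}$. Moreover $z_i<x<z_{i+1}$.

Only two partitions remain. Their optimized costs are
$P\Phi_\alpha(0)+P'\Phi_\beta(0)$ plus $\eps$ times the two sides of
\eqref{eq:balance}. Both are therefore optimal, and their summaries are the
laws in \eqref{eq:tie}.

Now move $x$ slightly to the right. The encoding that joins it to the upper
block costs less than $Q(\mu)$. An optimal encoding of the new law that joined
it to the lower block would cost more than it does before the move, and so
more than $Q(\mu)$. Hence only the first partition is optimal. Its optimal
levels converge as the displacement vanishes, because $h'$ is unique. Moving
$x$ to the left exposes the other summary.
\end{proof}

We may decrease $\gamma$ so that $K$ and $K'$ contain the
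$2\gamma$-neighborhoods of their levels. A block supported in
$(-\gamma,\gamma)$ with $\Phi_\beta(0)<\gamma$ then meets the requirements of
the lemma for all admissible $s,t$. We call such blocks \emph{small}.

\subsection{Nonexceptional losses}

Say that level $i$ is \emph{free} if every $\nu\in\Sigma_k$ is equivalent to
all laws obtained from it by a sufficiently small change of $a_i$ alone.
Since intervals are connected, every change of $a_i$ that preserves the order
of the levels is then allowed.

\begin{proposition}[Freedom of the levels]\label{prop:free}
If $G$ is not exceptional, then every level is free.
\end{proposition}

\noindent The construction is given in Appendix~\ref{app:free}.

\begin{proof}[Proof of Theorem~\ref{thm:ties}(i)]
By Proposition~\ref{prop:free}, the class of a law depends only on its weight
vector $p$. Fix $i<k$ and two small blocks, and put $s=a_i$, $t=a_{i+1}$. As
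$\eps\to0$, the difference of the two sides of \eqref{eq:balance} converges
uniformly near $c_i$ to $G(x-a_i)-G(x-a_{i+1})$, which changes sign at $c_i$.
So \eqref{eq:balance} has a solution $x$ near $c_i$ for every small $\eps$,
both for $P=p_i$ and for $P=p_i-\eps$.

By Lemma~\ref{lem:atom}, every sufficiently small transfer of mass between
regimes $i$ and $i+1$, in either direction, preserves the class. The class is
therefore constant along segments in these $k-1$ directions. Polygonal paths
made of such segments connect the open simplex.
\end{proof}

\subsection{Exceptional losses}

Let $U\subset\R^d$ be open and convex, and let $\varphi$ be smooth on $U$
with positive definite Hessian. Its Bregman divergence is
\[
 D(y,z)=\varphi(y)-\varphi(z)-\langle\nabla\varphi(z),y-z\rangle.
\]
Summaries and ties for the loss $D$ are defined as above. The optimal level
of a regime is its mean, and the resulting cost is
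$\int\varphi\,d\mu-\int\varphi\,d\nu$, where $\nu$ is the law of the encoded
variable \cite{Banerjee}.

\begin{proposition}[Local transitivity for Bregman losses]\label{prop:bregman}
For the loss $D$, every law $\nu$ with exactly $k$ atoms in $U$ is equivalent
to all sufficiently close $k$-point laws having the same values of
$\int y\,d\nu$ and $\int\varphi\,d\nu$.
\end{proposition}

\noindent The proof is in Appendix~\ref{app:bregman}.

\begin{proof}[Proof of Theorem~\ref{thm:ties}(ii)]
Proposition~\ref{prop:conserved} shows that ties preserve $(m,v)$. For the
converse, change variables to $y=g(x)$ and set $\varphi(y)=G(x)$. Direct
calculation gives
\[
 \varphi''(g(x))=e^{-2\lambda x}>0,\qquad G(x-a)=D\bigl(g(x),g(a)\bigr).
\]
This change of variables preserves summaries and ties. The pair
$(\int g\,d\nu,\int G\,d\nu)$ determines, and is determined by,
$(m(\nu),v(\nu))$. By Proposition~\ref{prop:bregman}, the classes are
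relatively open in each level set of $(m,v)$ in $\Sigma_k$.

Such a level set is connected. Indeed, by \eqref{eq:scale} it is the image of
the connected set $\Sigma_k$ under the continuous map that sends the law of
$Z$ to the law of the unique $t+s(Z-\E Z)$, $s>0$, with the prescribed values
of $m$ and $v$. Hence it is a single class.
\end{proof}

\section{Stability and monetary interpretation}\label{sec:stats}

\subsection{Continuous statistics}

Convergence in $W_\infty$ implies convergence in the $\psi$-weak topology of
\cite{NP} and in every Wasserstein distance. The necessity part of the next
theorem therefore applies to those topologies too.

\begin{theorem}[Continuous statistics]\label{thm:continuous}
The summary-based, $W_\infty$-continuous maps $\rho:\cP\to\R$ are exactly:
\begin{enumerate}
\item[(i)] the constants, if $G$ is not exceptional;
\item[(ii)] the maps $\rho=f(m+\lambda Q,\ v-Q)$ with $f$ continuous on
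$\R\times[0,\infty)$, if $G=G_\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu\in\cS(\mu)$ be exposed by $\mu_n$, and choose $\nu_n\in\cS(\mu_n)$
with $\rho(\nu_n)=\rho(\mu_n)$. Continuity gives $\rho(\nu)=\rho(\mu)$, so
$\rho$ is constant on tie classes. By splitting atoms, every law with fewer
than $k$ support points is a $W_\infty$-limit of elements of $\Sigma_k$.
Theorem~\ref{thm:ties}(i) now gives (i).

For (ii), fix a centered $Z$ with law in $\Sigma_k$, and use
\eqref{eq:scale} to define a continuous $f$ by
$f((m,v)(t+sZ))=\rho(t+sZ)$. Theorem~\ref{thm:ties}(ii) gives $\rho=f(m,v)$
on $\Sigma_k$, and continuity extends this to all summaries.
Proposition~\ref{prop:conserved} yields the formula.

Conversely, the same proposition shows that these maps are summary-based.
They are continuous because $m$, $v$ and $Q$ are; for $Q$, use that $G$ is
locally Lipschitz and that the levels lie in the convex hull of the support.
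\end{proof}

\subsection{Monotone statistics}

For nonexceptional losses, monotonicity alone already forces triviality.

\begin{theorem}[Absence of monotone statistics]\label{thm:monotone}
Suppose $G$ is not exceptional. Let $\rho$ be a summary-based map into a
partially ordered set such that $X\le Y$ implies $\rho(X)\le\rho(Y)$. Then
$\rho$ is constant.
\end{theorem}

\begin{proof}
Let $\nu\in\cS(\mu)$ be exposed by $\mu_n$, and fix $t\in\R$ and $\delta>0$.
Summaries commute with translations, so there are $\nu_n\in\cS(\mu_n)$ with
$\rho(\mu_n+t+\delta)=\rho(\nu_n+t+\delta)$. For large $n$,
\[
 \rho(\mu+t)\le\rho(\mu_n+t+\delta)=\rho(\nu_n+t+\delta)
 \le\rho(\nu+t+2\delta).
\]
In the same way, $\rho(\nu+t)\le\rho(\mu+t+2\delta)$. Combining these
inequalities along a finite chain, with $\delta$ small enough, shows that
$\nu'\sim\nu''$ implies $\rho(\nu')\le\rho(\nu''+1)$.

For any $\nu,\nu'\in\Sigma_k$ we have $\nu'\sim\nu-1$ by
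Theorem~\ref{thm:ties}(i). Hence $\rho(\nu')\le\rho(\nu)$, and $\rho$ is
constant on $\Sigma_k$. Every law in $\cP$ lies stochastically between two
elements of $\Sigma_k$.
\end{proof}

\subsection{Monetary risk measures}

A \emph{monetary risk measure} here is a monotone real functional with
$\rho(X+t)=\rho(X)+t$ and $\rho(0)=0$. For $G=G_\lambda$, put
\[
 \pi(X):=\E\widehat X=\E X+\lambda Q(X).
\]

\begin{theorem}[Monetary statistics]\label{thm:monetary}
The summary-based monetary risk measures are as follows.
\begin{enumerate}
\item[(i)] If $G$ is not exceptional, there are none.
\item[(ii)] If $G=G_0$, the only one is the mean.
\item[(iii)] If $G=G_\lambda$ with $\lambda\ne0$, they are exactly the maps
\begin{equation}\label{eq:family}
 \rho=\pi+\theta(e_\lambda-\pi),
\end{equation}
where $\theta:\R\to\R$ is nondecreasing and $1$-Lipschitz, with $\theta(0)=0$.
\end{enumerate}
\end{theorem}

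\begin{proof}
Part (i) follows from Theorem~\ref{thm:monotone}. Let $G=G_\lambda$.

\emph{Necessity.} A monetary $\rho$ is $1$-Lipschitz for $W_\infty$. By
Theorem~\ref{thm:continuous} and cash additivity, $\rho=m+\vartheta(v)$ on
summaries, where $\vartheta$ is continuous and $\vartheta(0)=0$. Evaluating at
$sZ$ as in \eqref{eq:scale} shows that $\vartheta$ is locally Lipschitz on
$(0,\infty)$.

Let $\vartheta$ be differentiable at $v_0>0$. As in Borch's objection to
mean--variance preferences \cite{Borch}, we test monotonicity on two-point
laws. For large $|a|$, the intermediate value theorem gives $p\in(0,\frac12]$
such that $\nu=p\delta_a+(1-p)\delta_0$ has $v(\nu)=v_0$. Differentiating in
$a$ with $p$ held fixed gives
\[
 0\le\partial_a\rho(\nu)
 =p\bigl[1+\vartheta'(v_0)\,g\bigl(a-e_\lambda(\nu)\bigr)\bigr].
\]
Here $a-e_\lambda(\nu)=(1-p)a-\lambda v_0$ tends to $\pm\infty$ with $a$. If
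$\lambda=0$, the two limits of $g$ are $\pm\infty$, so $\vartheta'(v_0)=0$.
This proves necessity in (ii). If $\lambda\ne0$, they are $-1/\lambda$ and
$\operatorname{sgn}(\lambda)\cdot\infty$, so
$0\le\vartheta'(v_0)/\lambda\le1$. Define $\theta(\lambda v)=\vartheta(v)$
for $v\ge0$, and let $\theta$ vanish on the other half-line.
Proposition~\ref{prop:conserved} gives \eqref{eq:family}.

\emph{Sufficiency.} The mean is summary-based when $\lambda=0$. Let
$\lambda\ne0$. The minimum in \eqref{eq:problem} is unchanged if $q(X)$ is
replaced by an arbitrary random variable $Y$ with at most $k$ values. Since
$x+\lambda G(x-y)=y+g(x-y)$,
\begin{equation}\label{eq:oce}
 \pi(X)=\min_Y\E\bigl[Y+g(X-Y)\bigr]\quad\text{if }\lambda>0,
\end{equation}
with a maximum in place of the minimum if $\lambda<0$. The set of competitors
$Y$ does not depend on $X$, and $g$ is increasing. Thus $\pi$ is monetary, as
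is $e_\lambda$. Both are summary-based by Proposition~\ref{prop:conserved}.
Finally, the right side of \eqref{eq:family} is nondecreasing in each of
$\pi$ and $e_\lambda$, and it commutes with their common translations.
\end{proof}

Formula \eqref{eq:oce} is the exponential optimized certainty equivalent of
\cite{BT}, with a $k$-valued payment in place of a constant one.

\begin{corollary}[Convexity and subadditivity]\label{cor:convex}
A summary-based monetary risk measure is convex if and only if it is
$e_\lambda$ and $G=G_\lambda$ with $\lambda\ge0$. It is subadditive, or
positively homogeneous, if and only if it is the mean and $G=G_0$.
\end{corollary}

\begin{proof}
The stated functionals have these properties. It remains to examine
\eqref{eq:family}. There $\rho$ lies between $\pi$ and $e_\lambda$, and $\pi$
lies between $m$ and $e_\lambda$. Hence $n\rho(X/n)\to\E X$, while
$\rho(X)-\E X$ has the strict sign of $\lambda$ whenever $Q(X)>0$. This rules
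out positive homogeneity. Subadditivity would give
$\rho(X)\le n\rho(X/n)\to\E X$ and then $\rho(X)\ge-\rho(-X)\ge\E X$, so it
is ruled out too. Convexity gives $\rho(X)\ge n\rho(X/n)$, and so requires
$\lambda>0$.

Suppose then that $\lambda>0$ and $\rho$ is convex. Let $X$ be uniform on
$\{0,s,\dots,ks\}$. An encoding is optimal when it merges any one adjacent
pair. As $s$ runs over $(0,\infty)$, the continuous quantity
$\Delta=e_\lambda(X)-\pi(X)$ takes every positive value: it tends to $0$ with
$s$, and merging the lowest pair shows that it tends to infinity with $s$.

Let $X_t$ be $X$ with its largest value replaced by $ks+t$. For $t>0$ a lower
pair is merged, and for small $t<0$ the top pair is merged. So
$t\mapsto Q(X_t)$ has right derivative $0$ and left derivative $\omega>0$ at
$0$. If $\theta'(\Delta)$ exists, the derivative of $\rho(X_t)$ jumps at $0$
by $-\lambda\omega(1-\theta'(\Delta))$. Convexity forces $\theta'(\Delta)=1$.
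Therefore $\rho=e_\lambda$.
\end{proof}

\section{Power losses for random vectors}\label{sec:vector}

The definitions of Section~\ref{sec:framework} apply in $\R^d$ to
$G(u)=|u|^r$, where $|\cdot|$ is the Euclidean norm. The cases $r=2$ and
$r=1$ are $k$-means and $k$-medians.

\begin{theorem}[Vector summaries]\label{thm:vector}
Let $d\ge1$, $k\ge2$ and $r\ge1$.
\begin{enumerate}
\item[(i)] If $r\ne2$, all laws with exactly $k$ atoms are equivalent. Every
summary-based, $W_\infty$-continuous real functional is constant.
\item[(ii)] If $r=2$, two such laws are equivalent if and only if they have
the same mean and the same total variance. The summary-based,
$W_\infty$-continuous real functionals are exactly the continuous functions
of $\E X$ and $\E|\widehat X-\E X|^2$.
\end{enumerate}
\end{theorem}

\noindent See Appendix~\ref{app:vector}. In particular, for $d\ge2$ no
tie-breaking rule makes the between-cluster covariance matrix of $k$-means
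continuous in the law, although its trace is continuous.

\section{Three-scenario loss models}\label{sec:examples}

Let $k=2$ and $G(u)=|u|$. In each row below the two threshold partitions have
equal cost, and moving the middle scenario exposes either one. All weights
are to be divided by $10$.
\begin{center}
\begin{tabular}{llll}
\toprule
law & first summary & second summary & cost\\
\midrule
$3\delta_0+4\delta_2+3\delta_4$ & $3\delta_0+7\delta_2$
 & $7\delta_2+3\delta_4$ & $3/5$\\
$5\delta_2+2\delta_3+3\delta_4$ & $7\delta_2+3\delta_4$
 & $5\delta_2+5\delta_4$ & $1/5$\\
$3\delta_2+2\delta_3+5\delta_4$ & $5\delta_2+5\delta_4$
 & $3\delta_2+7\delta_4$ & $1/5$\\
\bottomrule
\end{tabular}
\end{center}
Three ties join $(3\delta_0+7\delta_2)/10$ to its own translate by $2$. A
summary-based monetary risk measure would give the two ends equal values by
continuity, and values differing by $2$ by cash additivity.

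Next take the equiprobable scenarios $X=(0,1,3)$ and $Y=(0,2,3)$, which
\cite{NP} uses to refute monotonicity for quadratic loss. Under LINEX loss
with $\lambda=\log2$, the levels are $(\log_2\frac32,\,3)$ for $X$ and
$(0,\,\log_26)$ for $Y$. Both levels again fall although $X\le Y$. The two
conserved statistics rise: $\pi$ goes from about $1.39$ to $1.72$, and
$e_\lambda$ from $\log_2\frac{11}3$ to $\log_2\frac{13}3$.

\section{Discussion}\label{sec:discussion}

The failures of monotonicity and subadditivity found in \cite{NP} cannot be
repaired by post-processing the summary, except in the cases listed in
Table~\ref{tab:main}. Check, expectile and Huber losses all give a monetary
risk measure with one regime, and none gives any with two or more. If a
regime report must determine a convex capital requirement that is not the
mean, then the loss must be LINEX with $\lambda>0$ and the requirement must
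be entropic.

The results have limits. Our summary contains the levels, the regime
probabilities and the cutoffs $c_j$. We do not treat reports that also
disclose the minimized cost or the endpoints of support gaps. The obstruction
applies to any domain containing all bounded laws, but it may disappear on a
class of laws with unique optimizers. In higher dimension we have classified
only Euclidean power losses.

\appendix
\section{Deferred proofs}

\subsection{Proof of Proposition~\ref{prop:free}}\label{app:free}

Replacing $G(u)$ by $G(-u)$ reflects all laws and reverses the order of the
levels. It suffices to prove the proposition for one of these two losses.

\paragraph{Two alternatives.}
We claim that, after this reflection if necessary, one of the following
holds.
\begin{enumerate}
\item[(A)] $G$ is $C^1$, and every neighborhood of $0$ supports two blocks of
different curvatures.
\item[(B)] There is $R>0$ such that, for every $\delta>0$ and all
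sufficiently small $\ell>0$, the functions
\begin{equation}\label{eq:four}
 1,\qquad g(u),\qquad g(u+\ell),\qquad G(u+\ell)-G(u)
\end{equation}
are linearly independent in $L^1(-\delta,R)$.
\end{enumerate}
Denote by $b_0,b_1,b_2,b_3$ the coefficients of a linear relation among
\eqref{eq:four}.

Suppose $G$ has a kink. After reflection it has one at some $u_0\ge0$. Put
$R=u_0+1$ and $J(u)=G''(\{u\})$. For $\ell<\delta$, the jumps of the relation
at $u_0$ and $u_0-\ell$ give
\[
 b_1J(u_0)+b_2J(u_0+\ell)=0,\qquad b_1J(u_0-\ell)+b_2J(u_0)=0.
\]
Since $J(u_0)>0$ and $J(u_0\pm\ell)\to0$ as $\ell\to0$, we get $b_1=b_2=0$
for small $\ell$. The last function in \eqref{eq:four} is negative at $-\ell$
and positive at $0$, so $b_3=b_0=0$. Thus (B) holds.

Suppose $G$ is $C^1$ and (A) fails. By Lemma~\ref{lem:block}(b), some
difference $E=G-AG_\lambda$ vanishes near $0$. It does not vanish
identically, so after reflection
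\[
 u_0:=\sup\{u>0:E=0\text{ on }[0,u]\}\in(0,\infty).
\]
Put $R=u_0+1$ and let $\ell<u_0$. The relation holds for $AG_\lambda$ on
$(0,u_0-\ell)$, and hence everywhere by analyticity. Subtracting it from the
relation for $G$ on $(0,u_0)$ gives $b_2E'+b_3E=0$ on $(\ell,u_0+\ell)$. Now
$E$ vanishes on $(\ell,u_0)$ but not on all of $(\ell,u_0+\ell)$. This forces
$b_2=b_3=0$. Since $g$ is not constant on $(-\delta,R)$, also $b_0=b_1=0$.
Again (B) holds.

\paragraph{The last level.}
Fix $\nu^0\in\Sigma_k$ and take $i=k-1$. Write $a=a_{k-1}$, $b=a_k$,
$c=c_{k-1}$, and
\[
 s=a,\qquad P=p_{k-1},\qquad P'=p_k-\eps,\qquad w=\eps/P,\qquad w'=\eps/P'.
\]
We shall find $\eps,h,t$ such that
\begin{equation}\label{eq:goal}
 \langle a,P;\ \tilde b,p_k\rangle\sim\langle a+h,P+\eps;\ t,P'\rangle
 \qquad\text{for all }\tilde b\text{ near }b.
\end{equation}
The right side does not depend on $\tilde b$, so this shows that level $k$ is
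free.

\emph{Case (A).} Choose small blocks $\beta_0,\beta_1$ with curvatures
$\kappa_0<\kappa_1$, and fix $\kappa\in(\kappa_0,\kappa_1)$. Choose
$\eta\in(0,\gamma)$ such that, for $|x-c|\le\eta$,
\[
 \frac{g(x-a)}{g(c-a)},\ \frac{g(x-b)}{g(c-b)}
 \in\Bigl(\frac{\kappa_0}\kappa,\frac{\kappa_1}\kappa\Bigr).
\]
For $|\tilde b-b|\le\eps^2$, set
\[
 h=\frac{w\,g(c-a)}\kappa,\qquad t=b-\frac{w'g(c-b)}\kappa,\qquad
 h'=\tilde b-t.
\]
As $\eps\to0$, for $j=0,1$ and uniformly in $\tilde b$,
\[
 \frac{\Phi_{\beta_j}'(h)}w\to\frac{\kappa_j}\kappa\,g(c-a),\qquad
 \frac{\Phi_{\beta_j}'(h')}{w'}\to\frac{\kappa_j}\kappa\,g(c-b).
\]
The map $\beta\mapsto\Phi_\beta'$ is linear. For small $\eps$ there are
therefore unique blocks $\alpha_x,\beta_x$ on the segment from $\beta_0$ to
$\beta_1$, continuous in $x\in[c-\eta,c+\eta]$, such that
\begin{equation}\label{eq:match}
 \Phi_{\alpha_x}'(h)=w\,g(x-a-h),\qquad
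 \Phi_{\beta_x}'(h')=w'g(x-\tilde b).
\end{equation}
By \eqref{eq:foc}, $h$ and $h'$ are the minimizers in
$M_{\alpha_x}(w,x-a)$ and $M_{\beta_x}(w',x-t)$. The difference of these
minima is continuous in $x$, and by Lemma~\ref{lem:block}(a) it is uniformly
close to $G(x-a)-G(x-b)$. For small $\eps$ it has a zero, whichever
$\tilde b$ was chosen. Lemma~\ref{lem:atom} gives \eqref{eq:goal}.

\emph{Case (B).} Choose $\delta>0$ with $b-2\delta>c$. Use
Lemma~\ref{lem:atom} with $K'=[b-2\delta,b+R+\delta]$ and $\gamma<\delta$.
Take a small block $\alpha$, and a block $\beta$ with positivity set
$(-\delta,R)$ and $\Phi_\beta(0)<\gamma$. For $x$ in a fixed small
neighborhood of $c$ and $0<\eps\le\eps_0$, the equation
\begin{equation}\label{eq:ell}
 \Phi_\beta'(-\ell)=w'g(x-b)
\end{equation}
has a unique solution $\ell>0$. It is continuous in $\eps$ and uniformly
$O(\eps)$. Fix $\eps_0<\gamma$ so small that Lemma~\ref{lem:block}(a)
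applies, that $\ell<\gamma$, that $\Phi_\beta''(-\ell)>0$, and that the
functions \eqref{eq:four} are independent for all these $\ell$.

We have $M_\alpha(\eps_0/P,c-a)<G(c-a)=G(c-b)$. Hence we can choose $x>c$,
close to $c$, such that $G$ is differentiable at $x-b$ and
$M_\alpha(\eps_0/P,x-a)<G(x-b)$. With $t=b+\ell$, the minimizer in
$M_\beta(w',x-t)$ is $-\ell$. The difference of the two sides of
\eqref{eq:balance} is then
\[
 M_\alpha(w,x-a)-G(x-b)-\frac{\Phi_\beta(-\ell)-\Phi_\beta(0)}{w'}.
\]
It is continuous in $\eps$, is negative at $\eps_0$, and tends to
$G(x-a)-G(x-b)>0$ as $\eps\to0$. Fix a zero $\eps$, together with the
corresponding $\ell$, $t$ and the minimizer $h$ of $M_\alpha(w,x-a)$.

Now change only the upper block. For $\tilde b$ near $b$, put
$\tilde\ell=t-\tilde b$ and consider the four linear conditions
\begin{gather*}
 \int\tilde\beta=1,\qquad \int g\tilde\beta=0,\qquad
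 \int g(u+\tilde\ell)\tilde\beta(u)\,du=-w'g(x-\tilde b),\\
 \int\bigl[G(u+\tilde\ell)-G(u)\bigr]\tilde\beta(u)\,du
 =w'\bigl[M_\alpha(w,x-a)-G(x-\tilde b)\bigr].
\end{gather*}
At $\tilde b=b$ they are satisfied by $\beta$, and their right sides are
continuous there. By (B), there are
$\phi_1,\dots,\phi_4\in C_c^\infty(-\delta,R)$ whose matrix of integrals
against \eqref{eq:four} is invertible. This matrix is continuous in $\ell$.
So the conditions have a solution $\tilde\beta=\beta+\sum_j\zeta_j\phi_j$
with $\zeta\to0$ as $\tilde b\to b$.

For $\tilde b$ close to $b$, this $\tilde\beta$ is a block with the same
support as $\beta$, with $\Phi_{\tilde\beta}(0)<\gamma$ and
$\Phi_{\tilde\beta}''(-\tilde\ell)>0$. The third condition says that
$-\tilde\ell$ is the minimizer in $M_{\tilde\beta}(w',x-t)$, and the fourth is
\eqref{eq:balance}. Lemma~\ref{lem:atom} gives \eqref{eq:goal}.

\paragraph{The remaining levels.}
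Suppose levels $i+1,\dots,k$ are free, and fix a law in $\Sigma_k$. Keep
$a_1,\dots,a_{i-1}$ fixed. The class of a law with $i$th level $s$ and weights
$p$ does not depend on the higher levels; denote it by $[s;p]$.

Choose $y_*>0$ in the support of $G''$ if there is such a point, and put
$y_*=1$ otherwise. Since $G$ maps $(-\infty,0)$ onto $(0,\infty)$, we can move
the higher levels so that $c_i=a_i+y_*$. Take the resulting law as the
reference law of Lemma~\ref{lem:atom}. Choose first $\eta\in(0,\gamma)$ and
then $\delta\in(0,\gamma/2)$ so small that
\begin{equation}\label{eq:bracket}
 G(s+y-a_{i+1}+\eta)<G(y)<G(s+y-a_{i+1}-\eta)
\end{equation}
whenever $|s-a_i|\le\delta$ and $|y-y_*|\le\delta$.

There is a segment $(\alpha_\tau,y_\tau)$, $0\le\tau\le1$, of small blocks
and points of $[y_*-\delta,y_*+\delta]$, such that $G$ is differentiable at
$y_0$ and $y_1$ and
\begin{equation}\label{eq:distinct}
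 g(y_0)/\kappa(\alpha_0)\ne g(y_1)/\kappa(\alpha_1).
\end{equation}
Indeed, if $y_*\in\supp G''$, keep the block fixed and vary $y$. Otherwise
$G$ is linear on $[0,\infty)$. Then keep $y=y_*$ and use
Lemma~\ref{lem:block}(b) to vary the curvature.

Fix a small block $\beta$, and put $P=p_i$ and $x=s+y_\tau$. Take $\eps$
small, uniformly in $\tau$ and $|s-a_i|\le\delta$. By \eqref{eq:bracket} and
Lemma~\ref{lem:block}(a), equation \eqref{eq:balance} has a solution
$t\in[a_{i+1}-\eta,a_{i+1}+\eta]$. Lemma~\ref{lem:atom} gives
\[
 [s;p]=[s+h_\tau;p^\eps].
\]
Here $p^\eps$ is $p$ with mass $\eps$ moved from regime $i+1$ to regime $i$,
and $h_\tau$ is the minimizer in $M_{\alpha_\tau}(\eps/p_i,y_\tau)$.

The function $\tau\mapsto h_\tau$ is continuous and does not depend on $s$.
By \eqref{eq:distinct} it is not constant when $\eps$ is small. Fix such an
$\eps$. For every $s$ close enough to $a_i$ there are $\tau,\tau'$ with
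$s+h_\tau=a_i+h_{\tau'}$, and then $[s;p]=[a_i;p]$. So level $i$ is free, and
downward induction completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:bregman}}\label{app:bregman}

We use the Chow--Rashevskii theorem \cite[Chapter~5]{AS}: if a family of
smooth vector fields on a connected manifold, together with their iterated Lie
brackets, spans every tangent space, then any two points are joined by
finitely many arcs of integral curves of the family, traversed in either
direction. For $d=1$, the fields below are the analogue, for the graph of the
integrated quantile function, of the Birkhoff distribution in \cite{BZ}.

\paragraph{Coordinates.}
Write $\nu=\sum_jp_j\delta_{z_j}$ and $\xi_j=(p_j,p_jz_j)\in\R^{1+d}$. Fixing
the mass and the mean fixes $\sum_j\xi_j$. Put
\[
 \Lambda(\xi)=\sum_jp_j\varphi(z_j),\qquad T_j(y)=\varphi(y)-D(y,z_j).
\]
The functions $T_j$ are affine. The derivative of the $j$th summand of
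$\Lambda$ in direction $(1,y)$ is $T_j(y)$. Its second derivative in
directions $(1,y)$ and $(1,y')$ is
\begin{equation}\label{eq:hess}
 p_j^{-1}\bigl\langle\nabla^2\varphi(z_j)(y-z_j),\,y'-z_j\bigr\rangle.
\end{equation}

Call $i$ and $j$ adjacent if the set
\[
 F_{ij}=\{y\in U:T_i(y)=T_j(y)>T_l(y)\text{ for all }l\ne i,j\}
\]
is nonempty. It is relatively open in a hyperplane containing neither $z_i$
nor $z_j$. Three of the $T_j$ cannot agree on a hyperplane: one would be a
convex combination of the other two, whereas each is the strict maximum at its
own level. The points where three agree thus lie in finitely many affine
subspaces of codimension at least two. They do not disconnect $U$, so the
adjacency graph is connected. Fix a spanning tree.

For each edge $\sigma=(i,j)$ of the tree, choose $d$ affinely independent
points of $F_{ij}$. Orthogonal projection onto the moving hyperplane
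$\{T_i=T_j\}$ continues them to smooth functions
$y_{\sigma,n}(\xi)\in F_{ij}$, $1\le n\le d$, near $\nu$. Let $V_{\sigma,n}$
be the vector field that adds $(1,y_{\sigma,n})$ to $\xi_i$ and subtracts it
from $\xi_j$. Then $d\Lambda(V_{\sigma,n})=0$.

\paragraph{Integral curves stay in one class.}
Let $t<t'=t+\eps$ be close to a given time on an integral curve of
$V_{\sigma,n}$, and let $\bar y$ be the average of $y_{\sigma,n}$ over
$[t,t']$. Then
\[
 \xi_i(t')=\xi_i(t)+\eps(1,\bar y),\qquad
 \xi_j(t)=\xi_j(t')+\eps(1,\bar y).
\]
Let $\mu$ consist of the atoms with coordinates $\xi_i(t)$ and $\xi_j(t')$,
the $k-2$ unchanged atoms, and $\eps\delta_{\bar y}$. An optimal encoding of
$\mu$ merges exactly one pair. The cost of merging two heavy atoms is bounded
away from zero, while merging the light atom with atom $l$ costs
$\eps(D(\bar y,z_l)+o(1))$. Since $\bar y$ is close to a given point of
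$F_{ij}$, only $l=j$ or $l=i$ can be optimal.

These two choices produce $\xi(t)$ and $\xi(t')$. They have equal cost because
$\Lambda$ is constant along the curve. As a function of the position of the
light atom, the difference of their costs has gradient
\[
 \pm\eps\bigl(\nabla\varphi(z_j(t))-\nabla\varphi(z_i(t'))\bigr)\ne0.
\]
So both summaries are exposed, and the class is locally constant along the
curve.

\paragraph{Brackets.}
Every variation of $\xi$ with zero sum is uniquely a sum of transfers along
the edges of the tree. Let $\omega_\sigma$ be $d\Lambda$ applied to the
transfer along $\sigma$. Then $d\Lambda=\sum_\sigma\omega_\sigma$. The map
$\omega=(\omega_\sigma)_\sigma$ is onto $\R^{k-1}$, and its kernel is spanned
by the fields $V_{\sigma,n}$. In particular the level set of $\Lambda$ is a
manifold near $\nu$.

Let two distinct edges $\sigma,\tau$ share the vertex $j$, and put
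$V=V_{\sigma,n}$ and $W=V_{\tau,n'}$. Differentiating $d\Lambda(V)=0$ along
$W$, and $d\Lambda(W)=0$ along $V$, gives
\[
 \omega_\sigma([V,W])=d^2\Lambda(V,W)=-\omega_\tau([V,W]).
\]
The other components of $\omega([V,W])$ vanish. Up to sign,
$d^2\Lambda(V,W)$ is \eqref{eq:hess} with $y=y_{\sigma,n}$ and
$y'=y_{\tau,n'}$. The families $(y_{\sigma,n}-z_j)_n$ and
$(y_{\tau,n'}-z_j)_{n'}$ are both bases of $\R^d$, so this number is nonzero
for some $n,n'$.

Any two edges of the tree are linked by a sequence of edges in which
consecutive ones share a vertex. The images of the brackets under $\omega$
therefore span the hyperplane of vectors with zero sum. Hence the fields and
their brackets span $\ker d\Lambda$. Apply the Chow--Rashevskii theorem to a
small connected neighborhood of $\nu$ in the level set. \qed

\subsection{Proof of Theorem~\ref{thm:vector}}\label{app:vector}

The case $d=1$ is covered by Theorems~\ref{thm:ties} and
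\ref{thm:continuous}. Let $d\ge2$, so that the space of $k$-tuples of distinct
points is connected. It suffices to identify the tie classes, since the proof
of Theorem~\ref{thm:continuous} then applies without change.

For $r=2$, ties preserve the mean and the total variance by the variance
decomposition. Proposition~\ref{prop:bregman} with $\varphi(y)=|y|^2$ makes
the classes open in their level sets. Translation and scaling show that these
level sets are connected, as before.

Let $r\ne2$. Use as blocks the even, smooth, compactly supported densities
that are positive at $0$. With $\hat u=u/|u|$,
\[
 \nabla^2G(u)=r|u|^{r-2}\bigl(I+(r-2)\hat u\hat u^{\mathsf T}\bigr).
\]
This is locally integrable, and the curvature
$\kappa(\beta)=\int\beta\,\nabla^2G$ is a positive definite matrix. The proof
of Lemma~\ref{lem:block}(a) applies, with gradients in \eqref{eq:foc}.

Fix a level $a_j$, let $a_i$ be a nearest other level, and put
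$c=(a_i+a_j)/2$. Every remaining level is strictly farther from $c$ than these
two. The proof of Lemma~\ref{lem:atom} applies to the regimes $i,j$ and the
point $c$, with ``to the right'' meaning in the direction $a_j-a_i$. Indeed,
for $x$ near $c$, this displacement increases the distance from $x$ to points
near $a_i$ and decreases its distance to points near $a_j$.

Fix a small block $\beta$ that is positive on a ball $B$ about $0$. For each
$\zeta\ne0$, the map
\[
 \phi\longmapsto\int\phi(u)\,\nabla^2G(u)\zeta\,du,
\]
defined on even $\phi\in C_c^\infty(B\setminus\{0\})$ with zero integral, is
onto $\R^d$. Otherwise, for some $z\ne0$ the even function
$\langle z,\nabla^2G(u)\zeta\rangle$ would be constant on $B\setminus\{0\}$.
It is homogeneous of degree $r-2\ne0$, so it would vanish. Taking
$u\perp\zeta$ gives $\langle z,\zeta\rangle=0$. Then
$\langle z,u\rangle\langle\zeta,u\rangle\equiv0$, a contradiction.

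For $l\in\{i,j\}$ put $\zeta_l=\kappa(\beta)^{-1}\nabla G(c-a_l)\ne0$. By
this surjectivity, there are small blocks $\beta_{l,0},\dots,\beta_{l,d}$ such
that the vectors $\kappa(\beta_{l,n})\zeta_l$ are the vertices of a simplex
containing $\nabla G(c-a_l)$ in its interior. Now follow Case (A) of
Appendix~\ref{app:free}, with $a=a_i$, $b=a_j$ and
\[
 h=w\zeta_i,\qquad t=b-w'\zeta_j,\qquad h'=\tilde b-t,\qquad
 |\tilde b-b|\le\eps^2.
\]
Let $x$ range over a short segment through $c$ in the direction $a_j-a_i$.
As $\eps\to0$,
\[
 \nabla\Phi_{\beta_{i,n}}(h)/w\to\kappa(\beta_{i,n})\zeta_i,\qquad
 \nabla\Phi_{\beta_{j,n}}(h')/w'\to\kappa(\beta_{j,n})\zeta_j.
\]
For small $\eps$, barycentric coordinates therefore give blocks
$\alpha_x,\beta_x$, continuous in $x$, that solve the vector form of
\eqref{eq:match}. The intermediate value theorem on the segment gives
\eqref{eq:balance}, and hence the analogue of \eqref{eq:goal} for regimes $i$
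and $j$.

Thus the class is locally constant in each level separately. It is then
constant on a product of small disjoint balls about the levels, and by
connectedness it depends only on the weights. Finally, place the levels on a
line at equal spacing and transfer mass between neighbors as in the proof of
Theorem~\ref{thm:ties}(i). \qed

\end{document}
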